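# SOLVABILITY AND NUMBER OF SOLUTIONS OF THE DISCRETE STRONG STATIONARITY SYSTEM OF A NON-SMOOTH ELLIPTIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of the mass-lumped finite element system that Christof and Müller use to compute Pareto stationary points of tracking problems governed by $-\Delta y+\max(0,y)=u$ on the unit square. We consider a non-degenerate stationary point whose state has a regular interior nodal line $\Gamma$ and vanishes non-degenerately on the boundary. The Lipschitz target is subjected to an infinite-dimensional random perturbation of amplitude $\sigma$, where $h|\log h|\ll\sigma\ll1$ and $h$ is the mesh width. The number of nearby discrete solutions is shown to converge in distribution. The limit law is described by a Poisson process and has mean $1/|\det(I+K)|$ for an explicit integral operator $K$ on $\Gamma$. A nearby solution exists with probability tending to one if and only if the control is non-positive on $\Gamma$ and the second variation is positive definite. Exactly one exists with probability tending to one if and only if the control vanishes on $\Gamma$. For every $q\in(0,1)$, we construct a problem with a unique stationary point for which the probability that the discrete system has any solution tends to $q$.

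**Mathematics Subject Classification.** 49K20, 49M25, 60G55, 65N30, 90C29.

*Keywords and phrases:* Non-smooth optimal control, strong stationarity, mass lumping, Fredholm determinant, Poisson process.

## 1. INTRODUCTION

The subject of this paper is the discretization of the system
$$-\Delta y+\max(0,y)=u,\qquad \alpha(-\Delta u+\mathbb 1_{\{y>0\}}u)+y=f,\qquad y,u\in H_0^1(\Omega)\cap H^2(\Omega),\tag{1.1}$$
on $\Omega=(0,1)^2$. Christof and Müller [5], Theorem 4.5, showed that (1.1) characterizes the Pareto stationary points of the objectives $\frac12\|y-y_{D,1}\|_{L^2}^2$, $\frac12\|y-y_{D,2}\|_{L^2}^2$, and $\frac\nu2\|u\|_{L^2}^2$ subject to the first equation. The weights $\lambda_n>0$ enter through $\alpha=\nu\lambda_3/(\lambda_1+\lambda_2)$ and $f=(\lambda_1y_{D,1}+\lambda_2y_{D,2})/(\lambda_1+\lambda_2)$. To compute Pareto fronts, they use linear elements on Friedrichs–Keller meshes and lump the non-smooth terms. With the adjoint state eliminated, their system [5], (7.4), reads
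$$Ay+\max(0,y)=Bu,\qquad \alpha(Au+H(y)u)+By=Bf.\tag{1.2}$$
Here, $A$ and $B$ are the stiffness and mass matrices divided by $h^2$, and $H=\mathbb 1_{(0,\infty)}$ acts componentwise.

No subdifferential appears in (1.1) because $u=0$ a.e. in $\{y=0\}$ by Stampacchia's lemma. This hidden smoothness has no counterpart at a single node, and [5], Remark 7.1ii), leaves open whether (1.2) is solvable. We ask a more precise question: *how many solutions of (1.2) belong to one solution $(\bar y,\bar u)$ of (1.1) on a fine mesh?*

One might expect the answer "one, except for a vanishing fraction of the targets". This is false in general. Suppose that $\bar y$ has a regular interior nodal line $\Gamma$, vanishes non-degenerately on $\partial\Omega$, and has a non-degenerate second variation
$$Q(z)=\|z\|_{L^2}^2+\alpha\|-\Delta z+\mathbb 1_{\{\bar y>0\}}z\|_{L^2}^2+\alpha\int_\Gamma\frac{\bar u\,z^2}{|\nabla\bar y|}\,d\mathcal H^1.\tag{1.3}$$
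Let $D$ be the determinant of $Q$ relative to its first two terms. The last term is the one that the pseudo-Jacobian in [5], (7.6), omits. Under the vanishing random perturbations of the target in Assumption 2.1, the number $N_h$ of solutions of (1.2) near $\bar y$ behaves as follows:

- $N_h$ has an explicit limit law with mean $1/|D|$, independent of the perturbation (Theorem 6.6).
- $\mathbb P(N_h=1)\to1$ if and only if $\bar u=0$ on $\Gamma$ (Corollary 6.7).
- $\mathbb P(N_h\ge1)\to1$ if and only if $\bar u\le0$ on $\Gamma$ and $Q$ is positive definite (Theorem 7.3).

These results allow $\bar u$ to change sign on $\Gamma$, and they include saddle points.

Apart from [5], the closest work is [4], Section 5, where the same discretization is used with the set-valued graph of $H$. Surface terms as in (1.3) are known from second-order optimality conditions, see [12] and, for a quasilinear equation together with finite element error estimates, [6]. We are not aware of an earlier published count of the solutions of (1.2).

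Several ideas in the proof are classical. Counting solutions by a change of variables is the principle behind Kac–Rice formulas [2]. Poisson laws for lattice points near a random curve go back to Sinai and Major [10, 11, 13]. The combination of maximal inequalities with Lipschitz extensions is familiar from Lipschitz truncation [1]. The difficulty here is that the curve itself solves a discontinuous equation involving the lattice points to be counted.

Sections 2 and 3 contain the deterministic estimates. Section 4 introduces coordinates in which most solutions are unique, and Section 5 determines the statistics of their small nodal values. Sections 6 and 7 prove the main results, and Section 8 gives examples.

### 1.1. Remarks on the notation

The interior nodes are denoted by $x_i$. Grid functions are identified with their piecewise linear interpolants vanishing on $\partial\Omega$, and a function in a discrete formula stands for its nodal values. We set $(g,g')_h=h^2\sum g_ig_i'$ and $\|g\|_p^p=h^2\sum|g_i|^p$. The norm $\|\cdot\|_{1,\infty}$ is the maximum of the supremum norm and the Lipschitz constant. We write $g_h\rightharpoonup\mu$ if $h^2\sum g_{h,i}\delta_{x_i}\to\mu$ weakly-$*$ in $C(\bar\Omega)^*$, and we put $\hbar=h|\log h|$.

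Limits refer to $h\to0$ unless stated otherwise. Our deterministic statements hold along arbitrary sequences, so their $o(1)$-terms are uniform over the solutions under consideration. Constants $C$, and those implied in $O(\eta)$ and $O(1/\Lambda)$, do not depend on $h$ or on the parameters $m,\eta,\Lambda$ of Section 4.

## 2. PROBLEM SETTING AND PRELIMINARIES

Let $\omega(x)=x^1(1-x^1)x^2(1-x^2)$, where $x^1,x^2$ are the coordinates of $x$.

**Assumption 2.1** (Standing assumptions).

- i) $\alpha>0$, $\bar f$ is Lipschitz, and $(\bar y,\bar u)$ solves (1.1) for $f=\bar f$.
- ii) $\Gamma=\{x\in\Omega\mid\bar y(x)=0\}$ is non-empty, $\nabla\bar y\ne0$ on $\Gamma$, and $|\bar y|\ge c\,\omega$ near $\partial\Omega$ for some $c>0$.
- iii) The determinant $D=D(\gamma)$ defined in (2.1) below is not zero.
- iv) The target in (1.2) is $f=\bar f+\sigma\sum_{j\ge1}\xi_j\phi_j$, where $\sigma=\sigma(h)\to0$ and $\sigma/\hbar\to\infty$. The $\xi_j$ are independent, take values in $[-1,1]$, and have densities. The $\phi_j\in C(\bar\Omega)$ are linearly independent, satisfy $\sum\|\phi_j\|_\infty<\infty$, and span a dense subspace $\Phi$ of $L^2(\Omega)$.

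Odd reflection and elliptic regularity give $\bar y,\bar u\in W^{2,p}(\Omega)$ for all $p<\infty$. They also show that $\bar y\in C^2(\Omega)$ and that $\bar y$ is $C^3$ up to the boundary near $\partial\Omega$. Thus $\Gamma$ consists of finitely many closed $C^2$-curves. We fix a closed tubular neighborhood $U\subset\Omega$ of $\Gamma$ on which $\nabla\bar y\neq0$, with nearest point projection $\operatorname{pr}:U\to\Gamma$, and set
$$\bar\chi=\mathbb 1_{\{\bar y>0\}},\qquad \gamma=|\nabla\bar y|^{-1}\mathcal H^1|_\Gamma .$$

Equip $H_0^1\cap H^2$ with the scalar product $\langle z,z'\rangle=(z,z')_{L^2}+\alpha((-\Delta+\bar\chi)z,(-\Delta+\bar\chi)z')_{L^2}$. Its reproducing kernel $G(x,x')$ is continuous, symmetric, and positive definite, and $G(x,x)>0$ in $\Omega$. We write $G\mu=\int G(\cdot,x)\,d\mu(x)$. For a finite measure $\mu\ge0$ on $\Gamma$, let $K_\mu z=\alpha G(\bar uz\mu)$ and
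$$D(\mu)=\det(I+K_\mu)=\sum_{k\ge0}\frac{\alpha^k}{k!}\int_{\Gamma^k}\det\big(G(p_j,p_l)\bar u(p_l)\big)_{j,l\le k}\,d\mu^{\otimes k}(p).\tag{2.1}$$
By Fredholm's theory [9], Chapter 24, $I+K_\mu$ is invertible on $C(\Gamma)$, equivalently on $C(\bar\Omega)$, if and only if $D(\mu)\ne0$. Such determinants are multiplicative. By Hadamard's inequality, they are weakly-$*$ continuous in $\mu$ and locally Lipschitz in the kernel with respect to the supremum norm.

We abbreviate $K=K_\gamma$. Since $Q(z)=\langle z+Kz,z\rangle$, the form $Q$ is positive definite if and only if $D(\theta\gamma)\neq0$ for all $\theta\in[0,1]$.

Recall that $A$ is the five-point Laplacian. The matrix $B$ is given by a symmetric averaging stencil and satisfies $(Bv,v)_h\ge\frac14\|v\|_2^2$.

**Lemma 2.2** (Properties of the discrete Laplacian).

- i) $\|A^{-1}g\|_{1,\infty}\le C\|g\|_4$. If $g_h\to g$ in $L^4$, then $A^{-1}g_h\to(-\Delta)^{-1}g$ in $W^{1,\infty}$.
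- ii) $\|A^{-1}g\|_4\le C\|g\|_1$. If $g_h\rightharpoonup\mu$, then $A^{-1}g_h\to(-\Delta)^{-1}\mu$ in $L^4$.
- iii) If $g=g_1+\bar\chi g_2$ with fixed Lipschitz functions $g_1,g_2$, then $\|A^{-1}g-(-\Delta)^{-1}g\|_\infty=O(\hbar)$.

*Proof.* Let $w=(-\Delta)^{-1}g$, with nodal interpolant $I_hw$. For a grid function $g$, Strang's lemma gives $\|A^{-1}g-I_hw\|_{H^1}\le Ch\|g\|_2$, cf. [3]. The inverse inequality and the bound $\|w\|_{1,\infty}\le C\|g\|_4$ yield the estimate in i). The convergence holds for finite sine sums and hence follows by density.

The functions $2\sin(\pi k_1x^1)\sin(\pi k_2x^2)$, $1\le k_1,k_2<1/h$, form an orthonormal eigenbasis of $A$. Their eigenvalues are at least $4|k|^2$ and converge to $\pi^2|k|^2$. Since $(|k|^{-2})\in\ell^{4/3}$, the Hausdorff–Young inequality proves ii).

In iii), the quadrature error on a grid function $v$ is $O(h)\|v\|_{H^1}$. For the cells meeting $\Gamma$, this follows from the trace inequality. Hence $\|A^{-1}g-I_hw\|_{H^1}=O(h)$, and the discrete Sobolev inequality proves the claim. $\square$

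**Lemma 2.3** (The system with a frozen coefficient). *For every grid function $0\le\chi\le1$, the system*
$$Az+\chi z-Bv=g_1,\qquad\alpha(Av+\chi v)+Bz=g_2\tag{2.2}$$
*is uniquely solvable, and*
$$\|z\|_{1,\infty}+\|v\|_4\le C(\|g_1\|_4+\|A^{-1}g_2\|_4).\tag{2.3}$$
*Write $z=G_hg_2$ when $\chi=\bar\chi$ and $g_1=0$. Then $g_h\rightharpoonup\mu$ implies $G_hg_h\to G\mu$ in $W^{1,\infty}$. The solution $(\bar y_h,\bar u_h)$ for $\chi=\bar\chi$, $g_1=0$, $g_2=B\bar f$ converges to $(\bar y,\bar u)$ in $W^{1,\infty}$, and $\|\bar y_h-\bar y\|_\infty\le C\hbar$.*

*Proof.* Testing gives $\alpha(Bv,v)_h+(Bz,z)_h=(A^{-1}g_2,Az)_h-\alpha(g_1,v)_h$. Since $\|Az\|_2\le C(\|v\|_2+\|g_1\|_2)$, this bounds $\|v\|_2$. The second equation then bounds $\|v\|_4$, and the first bounds $\|Az\|_4$. This proves (2.3).

If $g_h\rightharpoonup\mu$, then $\|Av\|_1$ is bounded. By Lemma 2.2, along a subsequence, $v$ converges in $L^4$ and $z$ in $W^{1,\infty}$. The limiting equations identify the limit of $z$ as $G\mu$. For $g_2=B\bar f$, Lemma 2.2i) applies to the second equation as well.

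Finally, $A^{-1}(-\Delta\bar y)$ and $A^{-1}(-\Delta\bar u)$ are $O(\hbar)$-close to $\bar y$ and $\bar u$ by Lemma 2.2iii). They solve the equations for $(\bar y_h,\bar u_h)$ up to residuals of order $\hbar$ in $\|\cdot\|_4$ and $\|\cdot\|_1$, respectively. Thus (2.3) yields the rate. $\square$

The same argument gives $\|G\mu\|_{1,\infty}\le C\|(-\Delta)^{-1}\mu\|_{L^4}$. Moreover, *the $W^{1,\infty}$-closure of $G\Phi$ contains $C_c^\infty(\Omega)$.* Indeed, it contains $GL^2$, and hence $(-\Delta+\bar\chi)^{-1}v$ for all $v\in C_c^\infty(\Omega)$. These $v$ are dense in $L^4$.

For a pair $(f,\chi)$, we always denote by $(y,u)$ the solution of (2.2) with $g_1=0$ and $g_2=Bf$. The solutions of (1.2) correspond bijectively to the pairs with $\chi=H(y)$. We call a pair a *relaxed solution* if $\chi_i=H(y_i)$ whenever $y_i\ne0$.

## 3. LINEARIZATION NEAR THE NODAL LINE

A sequence of pairs is called *nearby* if $\|f-\bar f\|_\infty+\|\chi-\bar\chi\|_1\to0$. Let $X(r)$ be the set of all $0\le\chi\le1$ that equal $\bar\chi$ outside $U\cap\{|\bar y|\le r\}$.

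**Lemma 3.1** (Comparison of nearby pairs). *Let $(f,\chi)$ and $(f',\chi')$ be nearby.*

- i) *We have $(y,u)\to(\bar y,\bar u)$ in $W^{1,\infty}$, and*
$$\big\|y'-y-G_h\big(B(f'-f)-\alpha\bar u(\chi'-\chi)\big)\big\|_{1,\infty}\le o(1)\big(\|f'-f\|_\infty+\|\chi'-\chi\|_1\big)+C\|(\chi'-\chi)y\|_4.\tag{3.1}$$
*The last term may be omitted if both pairs are relaxed solutions.*
- ii) *If $(f,\chi)$ is a relaxed solution, or if $\chi\in X(r)$ with $r\to0$, then $y\bar y>0$ at all nodes outside $U$ for small $h$.*

*Proof.* The differences $z=y'-y$ and $v=u'-u$ solve (2.2) with coefficient $\chi'$ and
$$g_1=-(\chi'-\chi)y,\qquad g_2=B(f'-f)-\alpha(\chi'-\chi)u.$$
For $(f,\chi)=(\bar f,\bar\chi)$, (2.3) and the second equation give $\|z\|_{1,\infty}+\|Av\|_4\to0$. This proves the convergence.

In general, replace the coefficient $\chi'$ by $\bar\chi$, and replace $u$ by $\bar u$ in $g_2$. The resulting errors are bounded by
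$$C\big(\|\chi'-\bar\chi\|_4\|z\|_\infty+\|\chi'-\bar\chi\|_{4/3}\|v\|_4+\|u-\bar u\|_\infty\|\chi'-\chi\|_1\big).$$
Estimating $z$ and $v$ by (2.3) gives (3.1). For relaxed solutions, $|y|\le|z|$ wherever $\chi\ne\chi'$. The last term in (3.1) is then $o(1)\|z\|_\infty$ and can be absorbed.

For ii), let $d=\operatorname{dist}(\cdot,\partial\Omega)$, which is at least $h$ at the nodes. In both cases, i) gives $|\chi y-\bar\chi\bar y|\le o(1)d$. It also gives $|Bu-\bar u|\le o(1)d$, since $\bar u\in C^1(\bar\Omega)$ and the stencil of $B$ is symmetric. The regularity of $\bar y$ yields $|A\bar y+\Delta\bar y|\le o(1)d$. Thus $|A(y-\bar y)|\le o(1)d$. Since $A\omega\ge d$, the discrete maximum principle implies $|y-\bar y|\le o(1)\omega$ at the nodes. Assumption 2.1ii) completes the proof. $\square$

We set $n_y(r)=h^2\#\{x_i\in U\mid|y_i|\le r\}$. For nearby relaxed solutions, Lemma 3.1ii) gives
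$$\|\chi'-\chi\|_1\le n_y(\|y'-y\|_\infty).\tag{3.2}$$
A sequence $y$ is *equidistributed on the scale* $r\to0$ if
$$\frac{h^2}{r}\sum_{x_i\in U}\delta_{(\operatorname{pr}x_i,\;y_i/r)}\to\gamma\otimes da\quad\text{vaguely on }\Gamma\times\mathbb R.$$

**Lemma 3.2** (Counting nodes). *Let Lipschitz functions $y$ converge to $\bar y$ in $W^{1,\infty}$.*

- i) *For small $h$ and every interval $J$, a disc of radius $R\ge h$ contains at most $CR(|J|+h)/h^2$ nodes $x_i\in U$ with $y_i\in J$. In particular, $n_y(r)\le C(r+h)$.*
- ii) *The sequence is equidistributed on every scale $r\to0$ with $r/h\to\infty$.*

*Proof.* Cover $U$ by finitely many squares on each of which one partial derivative of $\bar y$ stays away from zero. Counting along the corresponding grid lines proves i).

For ii), test with a compactly supported Lipschitz function $F$. The function $F(\operatorname{pr}x,y(x)/r)$ is supported in $O(r/h^2)$ cells and oscillates by $O(h/r)$ on each. The sum therefore equals $r^{-1}\int_UF(\operatorname{pr}x,y(x)/r)\,dx+o(1)$. On the relevant part of the normal through $p\in\Gamma$, the slope of $y$ is $|\nabla\bar y(p)|+o(1)$. Integration in normal coordinates gives the claim. $\square$

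The surface term in (1.3) appears on the scales of equidistribution:

**Lemma 3.3** (Averaged linearization). *Let two nearby relaxed solutions be given. Suppose that $y$ is equidistributed on the scale $r$, that $\|y'-y\|_\infty=O(r)$, and that $(f'-f)/r\to g$ uniformly. Then*
$$(y'-y)/r\to z:=(I+K)^{-1}Gg\ \text{ uniformly},\qquad(\chi'-\chi)/r\rightharpoonup z\gamma.$$
*If $r/\hbar\to\infty$, the same holds with $(\bar f,\bar\chi,\bar y)$ in place of $(f,\chi,y)$.*

*Proof.* By (3.1) and (3.2), $(y'-y)/r$ is bounded in $W^{1,\infty}$. Let $z$ be the uniform limit of a subsequence. Equidistribution and the identity $\int(H(a+z)-H(a))\,da=z$ give $(\chi'-\chi)/r\rightharpoonup z\gamma$. Nodes with $y_i=0$ or $y_i'=0$ carry no mass in this limit. Now (3.1) gives $z=Gg-Kz$, which determines $z$.

For the last assertion, use Lemma 3.2ii) for $\bar y$ and the estimate $\bar y_h=\bar y+o(r)$. The last term in (3.1) is $o(r)$, because $\bar y_h=O(r)$ wherever $\chi'\ne\bar\chi$. $\square$

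**Corollary 3.4** (Localization).

- i) *There is a $\delta_0>0$ such that, for small $h$, each relaxed solution with $\|f-\bar f\|_\infty\le\delta_0$ and $\|y-\bar y\|_\infty\le\delta_0$ satisfies $\|y-\bar y\|_\infty\le C(\hbar+\|f-\bar f\|_\infty)$.*
- ii) *If (1.1) has only one solution for $\bar f$, then all solutions of (1.2) converge uniformly to it as $h\to0$ and $\|f-\bar f\|_\infty\to0$.*

*Proof.* If i) fails, there are relaxed solutions with $r=\|y-\bar y\|_\infty\to0$ and $\hbar+\|f-\bar f\|_\infty=o(r)$. They are nearby, since $\Gamma$ is a null set. Lemma 3.3 gives the contradiction $(y-\bar y)/r\to0$.

In ii), $y$ and $u$ are bounded in $W^{1,\infty}$. A subsequential limit solves (1.1) with $\mathbb 1_{\{y>0\}}$ replaced by a bounded function that differs from it only on $\{y=0\}$. On this set, $u=0$ a.e. by [5], Lemma 4.1. Hence the limit solves (1.1). $\square$

A (relaxed) solution is called *local* if $\|y-\bar y\|_\infty\le\delta_0$. We denote by $N_h=N_h(f)$ the number of local solutions of (1.2). By Corollary 3.4i), decreasing $\delta_0$ does not change $N_h$ for small $h$.

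## 4. A FINITE-DIMENSIONAL REDUCTION

Our theorems identify limits of probabilities, and these limits do not depend on the densities of the $\xi_j$. Approximating the densities with summable $L^1$-errors changes all probabilities by an arbitrarily small amount. We may therefore assume that the densities are continuous on $\mathbb R$. For a set $\mathcal P$ of pairs, define
$$\mathbb Q_h(\mathcal P)=\mathbb E\,\#\{\text{local solutions }(f,\chi)\in\mathcal P\}.$$

The map $x\mapsto(-\Delta)^{-1}\delta_x$ is continuous into $L^4$, and $(-\Delta)^{-1}\Phi$ is dense in $L^4$. Given $\eta>0$, a partition of unity thus yields an arbitrarily large $m$ and a continuous $\psi:U\to\mathbb R^m$ with
$$\|(-\Delta)^{-1}(\delta_x-\phi\cdot\psi(x))\|_{L^4}\le c\eta\quad\forall x\in U,\qquad\phi=(\phi_1,\dots,\phi_m).$$
We call $(m,\psi)$ an *$\eta$-chart*. By Lemmas 2.2ii) and 2.3, we can fix $c>0$ such that, for small $h$ and all grid functions $g$ supported in $U$,
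$$\big\|G_h\big(\alpha\bar ug-B\phi\cdot(\alpha\bar u\psi,g)_h\big)\big\|_{1,\infty}\le\tfrac\eta2\|g\|_1.\tag{4.1}$$

We condition on $\xi'=\sum_{j>m}\xi_j\phi_j$ and write $f=\bar f+\sigma(\phi\cdot t+\xi')$, where $t\in\mathbb R^m$ has the density $\rho$. As $\xi'$ ranges over a compact subset of $C(\bar\Omega)$, the deterministic estimates below are uniform in $\xi'$. Put $Zt=G(\phi\cdot t)$ and equip $\mathbb R^m$ with the norm $|t|=\|Zt\|_{1,\infty}$. We say that a pair lies *over*
$$s=t-\sigma^{-1}(\alpha\bar u\psi,\chi-\bar\chi)_h.\tag{4.2}$$
For fixed $\chi$, the map $t\mapsto s$ is a translation. It compensates for most of the effect of a change of $\chi$.

**Lemma 4.1** (Properties of the coordinate $s$). *The following holds for small $\eta$, small $h$, and local relaxed solutions with $t$ in a fixed bounded set.*

- i) *$s=Mt+b+o(1)$, where $b=b(\xi')$ is bounded and $|\det M|=(1+O(\eta))/|D|$.*
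- ii) *For every ball $\mathcal B$, there is a ball $\mathcal T$ such that a local relaxed solution with $t\in\mathcal T$ lies over each $s\in\mathcal B$.*
- iii) *Let $\Lambda\ge1$, $\eta\Lambda\le\frac14$, $r_0\geq0$, and $n_y(r)\le\Lambda\max(r,r_0)$ for all $r\ge0$. Then every other local relaxed solution satisfies*
$$\|y'-y\|_{1,\infty}\le2\sigma|s'-s|+r_0,\qquad\|y'-y-\sigma Z(s'-s)\|_{1,\infty}\le3\eta\Lambda(\sigma|s'-s|+r_0).\tag{4.3}$$

*Proof.* Let $Pz=\alpha\int\bar u\psi z\,d\gamma$. Corollary 3.4 and Lemma 3.3 give the expansion in i) with $M=I-P(I+K)^{-1}Z$ and $b=-P(I+K)^{-1}G\xi'$. Moreover,
$$\det M=\det(I-(I+K)^{-1}ZP)=\det(I+K-ZP)/D.$$
The kernel of $K-ZP$ is uniformly $O(\eta)$, which proves i).

For ii), fix $s\in\mathcal B$ and define $t$ by (4.2) for $\chi\in X(R\sigma)$. Then $\|\chi-\bar\chi\|_1\le C(R\sigma+h)$, so $t$ is bounded. Comparison with $(\bar f,\bar\chi)$ by (3.1) and (4.1) gives
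$$\|y-\bar y\|_\infty\le(C_{\mathcal B}+C\eta R+o(1))\sigma<R\sigma$$
if $C\eta\le\frac12$ and $R$ is large. Consider the set of all $0\le\chi'\le1$ that agree with $H(y)$ where $y\ne0$. By the last estimate and Lemma 3.1ii), it is contained in $X(R\sigma)$. Kakutani's fixed point theorem yields ii).

For iii), combine (3.1), (4.1), and the convergence $G_hB\phi_j\to G\phi_j$ to obtain
$$\|y'-y-\sigma Z(s'-s)\|_{1,\infty}\le\eta(\|\chi'-\chi\|_1+\sigma|s'-s|).$$
By (3.2), $\|\chi'-\chi\|_1\le\Lambda\max(\|y'-y\|_\infty,r_0)$. Absorption gives (4.3). $\square$

We fix a ball $\mathcal B$ containing the $2$-neighborhood of $M[-1,1]^m+b$ for all $\xi'$, and a corresponding ball $\mathcal T\supset[-1,1]^m$.

A local relaxed solution is *$\Lambda$-good* if $n_y(r)\le\Lambda r$ for all $r\ge0$. It then has no zero nodal value and solves (1.2). Let $\mathcal G$ be the set of all $s\in\mathcal B$ over which a $\Lambda$-good solution with $t\in\mathcal T$ lies. By (4.3), this is the only local relaxed solution over $s$ with $t\in\mathcal T$. We denote its state by $Y(s)$ and its parameter by $T(s)$.

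Set $\varphi(s)=\rho(M^{-1}(s-b))$, so that $\int\varphi=|\det M|$. Changing variables separately for each $\chi$, we find
$$\mathbb Q_h(\mathcal P)=\mathbb E\int_{\mathcal B}\ \sum_{\text{local solutions in $\mathcal P$ over }s}\rho(t)\,ds,\qquad\rho(t)=\varphi(s)+o(1).\tag{4.4}$$

**Lemma 4.2** (Most coordinates are good). *There are $c_0,m_0,\Lambda_0>0$ such that $\Lambda\ge\Lambda_0$, $m\ge m_0$, and $\eta\Lambda\le c_0$ imply*
$$\int_{\mathcal B\setminus\mathcal G}\varphi\,ds\le C/\Lambda+o(1).$$

*Proof.* Fix, independently of the chart, a finite coefficient vector $e$ with $Ze\ge1$ on $U$. Consider a segment $\{s_0+\tau e\mid|\tau|\le\ell\}\subset\mathcal B$. Choose a local relaxed solution $y^\tau$ over each of its points.

If $s_0+\tau e\notin\mathcal G$, let $r_\tau>0$ be the largest $r$ with $n_{y^\tau}(r)\ge\Lambda r$. Lemma 3.2i) gives $r_\tau\le h$, and (4.3) applies to $y^\tau$ with $r_0=r_\tau$. By Vitali's lemma, there is a disjoint family of intervals $[\tau-4r_\tau/\sigma,\tau+4r_\tau/\sigma]$ whose fivefold enlargements cover all these $\tau$. For two of its centers and small $c_0$, (4.3) yields
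$$|y^\tau-y^{\tau'}|\ge\tfrac12\sigma|\tau-\tau'|>r_\tau+r_{\tau'}\quad\text{on }U.$$
The node sets $\{x_i\in U\mid|y_i^\tau|\le r_\tau\}$ of the centers are therefore disjoint. By (4.3), they all lie in $\{|y^0|\le C(\sigma\ell+h)\}$. Lemma 3.2i) now gives $\Lambda\sum r_\tau\le C(\sigma\ell+h)$.

Thus the fraction of the segment outside $\mathcal G$ is at most $C/\Lambda+o(1)$. Integrate this bound against $\varphi(s_0)$, let $h\to0$, and then let $\ell\to0$. $\square$

We call a chart as in Lemma 4.2 *adapted to $\Lambda$*. By (4.4),
$$\mathbb Q_h(\Lambda\text{-good})=1/|D|+O(1/\Lambda)+o(1).$$
Choose $\Lambda_h\to\infty$ so slowly that the restriction $\mathbb Q_h^\circ$ of $\mathbb Q_h$ to the $\Lambda_h$-good solutions has total mass tending to $1/|D|$. Then, for every fixed $\Lambda\geq\Lambda_0$,
$$\mathbb Q_h^\circ(\text{not $\Lambda$-good})\le C/\Lambda+o(1).\tag{4.5}$$

## 5. POISSON STATISTICS OF SMALL NODAL VALUES

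Let $\Pi$ be a Poisson process on $\Gamma\times\mathbb R$ with intensity $\gamma\otimes da$, and set
$$\Xi_y=\sum_{x_i\in U}\delta_{(\operatorname{pr}x_i,\;y_i/h^2)}.$$
A *test set* is a finite union of products of arcs and bounded intervals. For a given arc $\Gamma'\subset\Gamma$, put
$$\Theta_R(y)=\sup_{Rh^2\le r\le\hbar}\Big|\frac{h^2}r\#\{x_i\in U\mid\operatorname{pr}x_i\in\Gamma',\ 0<y_i\le r\}-\gamma(\Gamma')\Big|.$$

We first study states that depend almost linearly on a parameter. A *test family* with directions $\zeta_0,\dots,\zeta_n\in C_c^\infty(\Omega)$ and tolerance $\varepsilon$ is a sequence of maps
$$\tilde y(\tau)=\sigma\Big(\sum_l\tau_l\zeta_l+w(\tau)\Big),\qquad\tau\in\mathbb R^{n+1}.$$
Here, $w$ is $\varepsilon$-Lipschitz from $(\mathbb R^{n+1},|\cdot|_\infty)$ to $W^{1,\infty}(\Omega)$, and $\tilde y(0)\to\bar y$ in $W^{1,\infty}$. The parameter $\tau$ is uniformly distributed in $[-\ell,\ell]^{n+1}$ for an arbitrary fixed $\ell>0$.

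**Lemma 5.1** (Statistics of test families). *Let $\theta>0$.*

- i) *For every test set $E$, there are directions and a tolerance such that, in every corresponding test family, the laws of $\Xi_{\tilde y}(E)$ and $\Pi(E)$ have total variation distance at most $\theta+o(1)$. One can take $\zeta_0=1$ on $U$.*
- ii) *For every arc $\Gamma'$, there are directions, a tolerance, and an $R$ such that $\mathbb P(\Theta_R(\tilde y)>\theta)\le\theta+o(1)$ in every corresponding test family. The same holds for the count of nodes with $-r\le y_i<0$.*

*Proof.* i) Let $\delta>0$ be small. Choose $k=O(1/\delta)$ disjoint closed arcs $\Gamma_l$ of length at most $\delta$ whose complement has $\gamma$-measure at most $\delta$. We arrange that $E$ has a constant fiber $J_l\subset[-R_E,R_E]$ over each $\Gamma_l$. Put $U_l=\operatorname{pr}^{-1}\Gamma_l$.

Take $\zeta_1,\dots,\zeta_k$ with disjoint supports, values in $[0,1]$, and $\zeta_l=1$ on $U_l$. On $U$, let $\zeta_0=1$, $\zeta_{k+1}=x^1$, and $\zeta_{k+2}=x^2$. Let $\varepsilon\le\delta$, and set
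$$\kappa=h^2/\sigma,\qquad X_l=\Xi_{\tilde y}(\Gamma_l\times J_l),\qquad\mu_l=\gamma(\Gamma_l)|J_l|.$$
Fix $S\subset\{1,\dots,k\}$ with $|S|=p$. In this part of the proof, constants may depend on $p$ and $E$, but not on $\delta$ or $\ell$.

*Step 1: Distinct arcs.* Freeze the coordinates outside $S$ and choose nodes $x_{i_l}\in U_l$, $l\in S$. The map $\Psi:\tau_S\mapsto(\tilde y_{i_l}/\sigma)_{l\in S}$ is the identity plus an $\varepsilon$-Lipschitz map. Hence $\Psi^{-1}(\prod\kappa J_l)$ has measure $(1+O(\varepsilon))\prod\kappa|J_l|$.

For small $h$, this set lies in $[-\ell,\ell]^p$ if $|\Psi(0)|_\infty\le(1-2\varepsilon)\ell$, and it misses this cube if $|\Psi(0)|_\infty>(1+2\varepsilon)\ell$. By Lemma 3.2ii), $U_l$ contains $(2a\gamma(\Gamma_l)+o(1))/\kappa$ nodes with $|\tilde y_i|\le a\sigma$ at $\tau_S=0$. Summing over the nodes gives
$$\mathbb E\prod_{l\in S}X_l=(1+O(\varepsilon))\prod_{l\in S}\mu_l+o(1).\tag{5.1}$$

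*Step 2: Two nodes over one arc.* Fix $l_0\in S$, let $i=i_{l_0}$, and add a node $x_j\in U_{l_0}\setminus\{x_i\}$. Suppose, say, that $|x_j^1-x_i^1|\ge|x_j-x_i|/2$. Consider the map
$$(\tau_S,\tau_{k+1})\mapsto\Big((\tilde y_{i_l}/\sigma)_{l\in S},\ \frac{\tilde y_j-\tilde y_i}{\sigma(x_j^1-x_i^1)}\Big).$$
It is a $2\varepsilon$-Lipschitz perturbation of a unipotent linear map whose inverse has norm at most two. Thus all $p+1$ nodal values lie in $[-R_Eh^2,R_Eh^2]$ with probability at most $C(\kappa/\ell)^{p+1}/|x_j-x_i|$.

This probability vanishes unless
$$|\tilde y_{i_l}(0)|\le6\sigma\ell\ \ \forall l\in S,\qquad|\tilde y_j(0)|\le6\sigma\ell,\qquad|\tilde y_j(0)-\tilde y_i(0)|\le3\sigma\ell|x_j-x_i|+2R_Eh^2.$$
These conditions leave at most $C\delta\ell/\kappa$ choices for each $i_l$, and they force $|x_j-x_i|\le2\delta$ for small $h$. By Lemma 3.2i), at most $Cr(\sigma\ell r+h)/h^2$ admissible nodes $x_j$ have a distance in $[r/2,r]$ from $x_i$. Summation over dyadic $r$ gives
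$$\mathbb E\Big[(X_{l_0}-1)\prod_{l\in S}X_l\Big]\le C\delta^p\Big(\delta+\frac{\hbar}{\sigma\ell}\Big)=C\delta^{p+1}+o(1).\tag{5.2}$$

*Step 3: Moments.* Let $X=\sum_l\mathbb 1_{\{X_l\ge1\}}$. We have
$$0\le\prod_{l\in S}X_l-\prod_{l\in S}\mathbb 1_{\{X_l\ge1\}}\le\sum_{l_0\in S}(X_{l_0}-1)\prod_{l\in S}X_l.$$
Summing (5.1) and (5.2) over $S$ therefore yields
$$\mathbb E\binom Xp=\frac{((\gamma\otimes da)(E))^p}{p!}+O(\delta)+o(1).$$
By (5.2), some $X_l$ exceeds one with probability $O(\delta)+o(1)$. The expected number of points of $E$ over the complement of the arcs is also $O(\delta)+o(1)$, as is seen by varying $\tau_0$ as in Step 1. Hence $\mathbb P(X\ne\Xi_{\tilde y}(E))=O(\delta)+o(1)$. The method of moments proves i) for sufficiently small $\delta$.

ii) Let $g=\gamma(\Gamma')$ and $\delta>0$. Apply i) to $E=\Gamma'\times(0,R_0]$ with a large $R_0$. By the law of large numbers for $\Pi$, we obtain directions and a tolerance $\varepsilon\le\delta$ such that
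$$\mathbb E(g-\Xi_{\tilde y}(E)/R_0)^+\le\delta+o(1).$$
Freeze all coordinates except $\tau_0$. For each $x_i\in U$, the function $\tilde y_i$ has a unique zero $\tau^i\in\mathbb R$, and $\tilde y_i/(\sigma(\tau_0-\tau^i))\in[1-\varepsilon,1+\varepsilon]$. Define
$$\lambda=\kappa\sum_{\operatorname{pr}x_i\in\Gamma'}\delta_{\tau^i},\qquad a=\frac{R_0\kappa}{1-\varepsilon},\qquad F(\tau_0)=\frac{\lambda([\tau_0-a,\tau_0))}a.$$
Then $F\ge(1-\varepsilon)\Xi_{\tilde y}(E)/R_0$. By Lemma 3.2ii), the mean of $F$ over $[-\ell,\ell]$ is at most $(1+\varepsilon)g+o(1)$. Consequently,
$$\mathbb E|F-g|=\mathbb E(F-g)+2\,\mathbb E(g-F)^+\le C\delta+o(1).$$

We now use the Hardy–Littlewood maximal inequality. Outside an event of probability $C\sqrt\delta+o(1)$, the mean of $F$ over every interval that contains $\tau_0$ and has length at most $4\hbar/\sigma$ lies within $\sqrt\delta$ of $g$. For $\beta\geq a$, we also have
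$$\int_{\tau_0-\beta+a}^{\tau_0}F\le\lambda([\tau_0-\beta,\tau_0))\le\int_{\tau_0-\beta}^{\tau_0+a}F.$$
Hence $\lambda([\tau_0-\beta,\tau_0))=(g+O(\sqrt\delta))\beta$ for $a/\delta\le\beta\le2\hbar/\sigma$. The count in $\Theta_R$, multiplied by $\kappa$, lies between the values of this measure for $\beta=r/((1\pm\varepsilon)\sigma)$. The claim follows with $R=4R_0/\delta$ and small $\delta$. Negative values are treated symmetrically. $\square$

**Proposition 5.2** (Statistics of discrete solutions).

- i) *Under the normalized measures $\mathbb Q_h^\circ$, the processes $\Xi_y$ converge in distribution to $\Pi$.*
- ii) *Let $r_h\to0$ and $r_h/h^2\to\infty$. There are sets $\mathcal R_h$ of local solutions with $\mathbb Q_h^\circ(\mathcal R_h^c)\to0$ such that every sequence from $\mathcal R_h$ is equidistributed on every scale $r\to0$ with $r\ge r_h$.*

*Proof.* Let $\mathcal P_h$ be a property of states. Suppose that its probability lies within $\theta+o(1)$ of a number $q\in[0,1]$ in all test families with given directions $\zeta_l$ and tolerance $\varepsilon$. We claim that
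$$\big|\mathbb Q_h^\circ(\mathcal P_h)-q/|D|\big|\le C\theta+o(1).\tag{5.3}$$

Fix $\Lambda$. Choose finite coefficient vectors $e_l$ with $Ze_l$ close to $\zeta_l$ in $W^{1,\infty}$, and then an adapted chart with small $\eta$. Let $s_0\in\operatorname{supp}\varphi$, let $\ell$ be small, and put $s(\tau)=s_0+\sum\tau_le_l$. By (4.3), the map
$$w(\tau)=Y(s(\tau))/\sigma-\sum\tau_l\zeta_l$$
is Lipschitz on $\{\tau\in[-\ell,\ell]^{n+1}\mid s(\tau)\in\mathcal G\}$ with constant $\sum_l(\|Ze_l-\zeta_l\|_{1,\infty}+3\eta\Lambda|e_l|)$.

A Lipschitz map from a subset of $\mathbb R^{n+1}$ to a Banach space extends to $\mathbb R^{n+1}$, with its constant multiplied by a factor depending only on $n$ [7]. With suitable $e_l$ and $\eta$, we can thus extend $Y(s(\cdot))$ to a test family of tolerance $\varepsilon$ whenever its domain is non-empty. In either case,
$$\big|\mathbb P_\tau\big(s(\tau)\in\mathcal G,\ Y(s(\tau))\in\mathcal P_h\big)-q\big|\le\theta+\mathbb P_\tau(s(\tau)\notin\mathcal G)+o(1).$$
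Integrate against $\varphi(s_0)$, average over $\xi'$, and let first $h\to0$ and then $\ell\to0$. By (4.4), (4.5), and Lemma 4.2, we obtain (5.3) with an additional error $C/\Lambda$. As $\Lambda$ is arbitrary, the claim follows.

By (5.3) and Lemma 5.1i), $\Xi_y(E)$ converges in law to $\Pi(E)$ for each test set. These sets form a dissecting ring of continuity sets, and $\Pi$ is simple. This implies i) by Kallenberg's criterion [8], Theorem 4.15.

Similarly, $\Theta_{R_h}(y)\to0$ in $\mathbb Q_h^\circ$-measure for $R_h=(r_h/h^2)^{1/2}$, for each arc and for both signs. A diagonal argument over the arcs with endpoints in a countable dense set gives sets $\mathcal R_h$ of $\Lambda_h$-good solutions on which each of these convergences is uniform. Lemma 3.2ii) covers the scales above $\hbar$. This proves ii). $\square$

## 6. THE LIMIT LAW FOR THE NUMBER OF SOLUTIONS

Switching $\chi$ at one node changes the state by order $h^2$. The following definition describes which sets of switches are self-consistent in the limit.

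**Definition 6.1** (Configurations and roots). A *configuration* is a set $\Xi\subset\Gamma\times(\mathbb R\setminus\{0\})$ with finitely many points in each bounded set. Let $z_0\in C(\Gamma)$. For a finite set $F\subset\Xi$, put
$$z=z_0+z_F,\qquad z_F=\alpha\sum_{(x,a)\in F}\operatorname{sgn}(a)\,\bar u(x)\,G(\cdot,x).$$
We call $F$ a *root* of $(\Xi,z_0)$ if $a(a+z(x))\le0$ on $F$ and $a(a+z(x))\ge0$ on $\Xi\setminus F$. The number of roots of $(\Pi,z_0)$ is denoted by $N^\circ(z_0)$.

The empty set is a root for $z_0=0$, so $N^\circ(0)\ge1$.

Let $\Xi_a$ be the measure on $\Gamma$ that counts the points with height between $0$ and $a$. Let $\|\cdot\|_*$ be the dual bounded Lipschitz norm, which metrizes weak-$*$ convergence of non-negative measures. We say that $\Xi$ has *density* $\mu$ if $\|\Xi_a-|a|\mu\|_*=o(|a|)$ as $|a|\to\infty$. Almost surely, $\Pi$ has density $\gamma$.

**Lemma 6.2** (Boundedness of roots). *If $D(\mu)\ne0$, there is an $\varepsilon\in(0,1)$ with the following property. Whenever $\|\Xi_a-|a|\mu\|_*\le\varepsilon|a|$ for all $|a|\ge a_0$, every root of $(\Xi,z_0)$ satisfies $\|z\|_{C(\Gamma)}\le(a_0+\|z_0\|_{C(\Gamma)})/\varepsilon$. In particular, $N^\circ(z_0)<\infty$ almost surely.*

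*Proof.* Otherwise, take counterexamples with $\varepsilon\to0$ and put $r=\|z\|_{C(\Gamma)}$. Then $z_0/r\to0$ and $r^{-1}\sum_\Xi\delta_{(x,a/r)}\to\mu\otimes da$. All points of $F$ satisfy $|a|\le r$, so $\#F=O(r)$. Along a subsequence, $z/r$ thus converges uniformly to a function $\hat z$ of norm one. The root conditions give $-r^{-1}\sum_F\operatorname{sgn}(a)\delta_x\to\hat z\mu$ weakly-$*$. Hence $\hat z=-K_\mu\hat z$, a contradiction. $\square$

The measure $\mathbb Q_h^\circ$ describes typical good solutions. The next two lemmas allow us to pass to typical targets.

**Lemma 6.3** (Rigidity and covering). *Fix a chart adapted to $\Lambda$, and let $r_h\le\sigma$ and $\mathcal R_h$ be as in Proposition 5.2ii).*

- i) *If $y$ belongs to $\mathcal R_h$ and $y'$ is any local solution with the same $\xi'$ and bounded $t'$, then*
$$\|y'-y-\sigma(I+K)^{-1}Z(t'-t)\|_\infty+\sigma|s'-s-M(t'-t)|\le o(1)(\sigma|t'-t|+r_h).$$
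- ii) *Let $\mathcal E$ consist of those $s\in\mathcal G$ whose solution belongs to $\mathcal R_h$. With probability at least $1-C/\Lambda-o(1)$, the parameter $t$ lies within $o(r_h/\sigma)$ of $T(\mathcal E)$.*

*Proof.* Put $r=\max(\|y'-y\|_\infty,\sigma|t'-t|,r_h)$. Apply Lemma 3.3 along subsequences on which $\sigma(t'-t)/r$ converges. It shows that the left-hand side in i) is $o(r)$. Absorbing $\|y'-y\|_\infty$ proves i).

Let $V(s)=T(s)-M^{-1}(s-b)$. By i) and Lemma 4.1i), there are $\varepsilon_h\to0$ such that the components of $V$ satisfy
$$|V_j(s)|\le\varepsilon_h,\qquad|V_j(s)-V_j(s')|\le\varepsilon_h(|s-s'|+r_h/\sigma)\qquad\forall s,s'\in\mathcal E.$$
If $\mathcal E\neq\emptyset$, the function $\tilde V_j(s)=\inf_{s'\in\mathcal E}(V_j(s')+\varepsilon_h|s-s'|)$ is $\varepsilon_h$-Lipschitz. It differs from $V_j$ by at most $\varepsilon_hr_h/\sigma$ on $\mathcal E$. Therefore $\tilde T=M^{-1}(\cdot-b)+\tilde V$ is bi-Lipschitz, and
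$$\int_{\tilde T(\mathcal E)}\rho\,dt=|\det M|^{-1}\int_{\mathcal E}\varphi\,ds+o(1).$$
By (4.4) and Lemma 4.2, the expectation of the right-hand side is at least $1-C/\Lambda-o(1)$. $\square$

**Lemma 6.4** (No solutions are missed). *With probability tending to one, all local solutions are $\Lambda_h$-good.*

*Proof.* Fix $\Lambda$. On the event in Lemma 6.3ii), each local solution lies within $r_h$ of a $\Lambda$-good one by Lemma 6.3i). It thus satisfies $n_y(r)\le2\Lambda\max(r,r_h)$. The ratio $r_h/h^2$ may diverge arbitrarily slowly. Hence there is a fixed $R$ such that, with probability at least $1-C/\Lambda-o(1)$, all local solutions satisfy
$$n_y(r)\le2\Lambda\max(r,Rh^2)\quad\forall r\ge0.\tag{6.1}$$

Now take a chart adapted to some $\Lambda'\ge2\Lambda$. If a solution over $s$ satisfies (6.1), then all solutions over $s$ lie within $Rh^2$ of it by (4.3). Their signs can differ only at a fixed set of at most $2\Lambda R$ nodes, so there are at most $2^{2\Lambda R}$ of them. Further, a solution that is not $\Lambda'$-good lies over the complement of the set $\mathcal G$ for $\Lambda'$. Thus (4.4) and Lemma 4.2 give
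$$\mathbb Q_h\big(\text{(6.1) holds and the solution is not $\Lambda'$-good}\big)\le2^{2\Lambda R}C/\Lambda'+o(1).$$
Let $h\to0$, $\Lambda'\to\infty$, and $\Lambda\to\infty$, in this order. $\square$

**Lemma 6.5** (Solutions and roots). *Let $g\in\Phi$. Under the normalized measures $\mathbb Q_h^\circ$, the number $N_h(f+h^2g)$ converges in distribution to $N^\circ(Gg)$.*

*Proof.* Let $L_h$ be the maximum of $\|y'-y\|_\infty/h^2$ over the local solutions $y'$ for $f'=f+h^2g$, with $L_h=0$ if there are none. Lemma 6.3i) holds for arbitrarily slowly diverging $r_h/h^2$, so $L_h$ is tight. Passing to subsequences and using Skorokhod's representation, we may assume that $\Xi_y\to\Pi$ and $L_h=O(1)$ almost surely.

Take a finite set $F\subset\Pi$ and switch $\chi$ at the corresponding nodes to obtain $\chi'$. Then $\|(\chi'-\chi)y\|_4=O(h^{5/2})$. By (3.1), the state of $(f',\chi')$ satisfies
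$$(y'-y)/h^2\to Gg+z_F\quad\text{uniformly}.$$
Almost surely, $a+Gg(x)+z_F(x)\ne0$ for all $(x,a)\in\Pi$ and all finite $F\subset\Pi$. Indeed, $z_F$ depends only on positions and signs, given which the heights in any bounded window have a density. Together with Lemma 3.1ii), this shows that, for small $h$, the pair $(f',\chi')$ is a solution exactly when $F$ is a root. Since $L_h=O(1)$, every local solution arises from one of finitely many such sets $F$. $\square$

We can now prove our first main result.

**Theorem 6.6** (Limit law). *Under Assumption 2.1, $N_h$ converges in distribution to a random variable $N$ with values in $\{0,1,2,\dots\}$ and*
$$\mathbb P(N=k)=\frac{\mathbb P(N^\circ(0)=k)}{k\,|\det(I+K)|}\quad\forall k\ge1.$$
*In particular,*
$$\mathbb EN=\frac1{|\det(I+K)|},\qquad\lim_{h\to0}\mathbb P(N_h\ge1)=\frac{\mathbb E[1/N^\circ(0)]}{|\det(I+K)|}.$$
*If $(\bar y,\bar u)$ is the only solution of (1.1) for $\bar f$, the same holds for the total number of solutions of (1.2).*

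*Proof.* By Lemmas 6.4 and 6.5,
$$k\,\mathbb P(N_h=k)=\mathbb Q_h(N_h=k)=\mathbb Q_h^\circ(N_h=k)+o(1)\to\mathbb P(N^\circ(0)=k)/|D|.$$
Lemma 6.4 and Markov's inequality give $\mathbb P(N_h\ge k)\le1/(k|D|)+o(1)$, so $N_h$ is tight. The two formulas follow from $1\le N^\circ(0)<\infty$. The last assertion follows from Corollary 3.4ii). $\square$

**Corollary 6.7** (Uniqueness). *Let Assumption 2.1 hold.*

- i) *If $\bar u\ge0$ on $\Gamma$, then $N\in\{0,1\}$ almost surely and $\mathbb P(N=1)=1/D$.*
- ii) *If $\bar u<0$ somewhere on $\Gamma$, then $\mathbb P(N>k)>0$ for every $k$.*
- iii) *$\mathbb P(N_h=1)\to1$ holds if and only if $\bar u=0$ on $\Gamma$.*

*Proof.* On a root $F$ of $(\Pi,0)$, we have $\operatorname{sgn}(a)z_F(x)<0$. If $\bar u\ge0$ on $\Gamma$, then
$$\langle z_F,z_F\rangle=\alpha\sum_F\operatorname{sgn}(a)\bar u(x)z_F(x)\le0.$$
Thus $z_F=0$ and $F=\emptyset$. All terms in (2.1) are non-negative in this case, so $D\ge1$, with equality only if $\bar u=0$ on $\Gamma$. This proves i).

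If $\bar u(x)<0$, put $c=\alpha|\bar u(x)|G(x,x)$. With positive probability, $\Pi$ has exactly $k$ points with $|a|\le(k+1)c$, and they lie arbitrarily close to $(x,(j-\frac12)c)$, $j=1,\dots,k$. The lowest $j$ of them then form a root for each $j=0,\dots,k$. This proves ii), and iii) follows. $\square$

## 7. A CRITERION FOR SOLVABILITY

Theorem 6.6 gives $\mathbb P(N=0)>0$ when $|D|>1$. To decide all cases, we deform the measure $\gamma$. Call a finite measure $\mu\ge0$ on $\Gamma$ *deficient* if there is a pair $(\Xi,z_0)$ without a root such that $\Xi$ has density $\mu$.

**Lemma 7.1** (Deficient measures). *The measure $\gamma$ is not deficient if and only if $\bar u\le0$ on $\Gamma$ and $Q$ is positive definite.*

*Proof.* *Step 1: Deficiency is locally constant on $\{\mu\mid D(\mu)\neq0\}$.* Take $\varepsilon$ from Lemma 6.2 for $\mu$, and let $\mu',\mu''$ lie within $\varepsilon/4$ of $\mu$. Suppose that $\Xi'$ has density $\mu'$ and $(\Xi',z_0)$ has no root. Let $\Xi''$ be any configuration of density $\mu''$, for instance a Poisson sample.

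Let $\Xi$ agree with $\Xi'$ for $|a|\le a_1$ and with $\Xi''$ elsewhere. For $\pm a>a_1$, we have $\Xi_a=\Xi'_{\pm a_1}+\Xi''_a-\Xi''_{\pm a_1}$. Hence, for all large $a_1$, the hypothesis of Lemma 6.2 holds with an $a_0$ independent of $a_1$. If $a_1$ is large enough, every root of $(\Xi,z_0)$ satisfies $\|z\|_{C(\Gamma)}<a_1$ and is thus a root of $(\Xi',z_0)$. So there is none, and $\mu''$ is deficient.

*Step 2: If $|D(\mu)|>1$, then $\mu$ is deficient.* By Step 1, we may assume that $\mu=\sum_{l=1}^k\mu_l\delta_{p_l}$ with distinct $p_l$ and $\mu_l>0$. Take
$$\Xi=\{(p_l,(j+\tfrac12)/\mu_l)\mid j\in\mathbb Z,\ l\le k\}.$$
For a root $F$, let $n_l$ be the sum of $-\operatorname{sgn}(a)$ over its points above $p_l$. Then $|\mu_lz(p_l)-n_l|\le\frac12$. Consequently,
$$(\mu_lz_0(p_l))_l\in L\mathbb Z^k+[-\tfrac12,\tfrac12]^k,\qquad L=\big(\delta_{ll'}+\alpha\mu_lG(p_l,p_{l'})\bar u(p_{l'})\big)_{l,l'}.$$
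Since $|\det L|=|D(\mu)|>1$, these cubes do not cover $\mathbb R^k$. Some $z_0$ therefore admits no root.

*Step 3: Necessity.* Suppose that $\gamma$ is not deficient. Let $\mathcal C$ be its connected component in $\{\mu\mid D(\mu)\ne0\}$, and let $\varsigma$ be the sign of the determinant on $\mathcal C$. By Steps 1 and 2, $|D(\mu)|\le1$ on $\mathcal C$. The series (2.1) shows that $a\mapsto D(\mu+a\delta_x)$ is affine. Denoting its slope by $D'(\mu;x)$, the same series gives
$$\frac d{d\theta}D(\theta\gamma)=\int_\Gamma D'(\theta\gamma;x)\,d\gamma(x).$$
We must have $\varsigma D'(\mu;x)\le0$ on $\mathcal C$. Otherwise, the ray $\mu+a\delta_x$, $a\geq0$, would stay in $\mathcal C$ with unbounded determinant.

Thus $|D(\theta\gamma)|$ does not decrease as $\theta$ decreases from one to zero, and the whole segment lies in $\mathcal C$. It follows that $Q$ is positive definite, that $\varsigma=1$, and that $\alpha\bar u(x)G(x,x)=D'(0;x)\le0$ on $\Gamma$.

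*Step 4: Sufficiency.* Suppose that $\bar u\le0$ on $\Gamma$, that $Q$ is positive definite, and that $\gamma$ is deficient. By Step 1, the zero measure is deficient. The construction in Step 1 with $\Xi''=\emptyset$ then gives a pair $(\Xi,z_0)$ without a root in which $\Xi$ is finite.

For $\chi\in[0,1]^\Xi$, put $v_{(x,a)}=-\alpha\bar u(x)(\chi_{(x,a)}-H(a))$, and consider the convex function
$$W(\chi)=\sum_\Xi v_{(x,a)}(a+z_0(x))+\frac12\sum_{\Xi\times\Xi}v_{(x,a)}v_{(x',a')}G(x,x').$$
It attains its maximum at a vertex. Let $F$ be the set where this vertex differs from $H(a)$. The partial derivatives of $W$ there are $-\alpha\bar u(x)(a+z(x))$, so the root conditions hold wherever $\bar u(x)<0$. Points with $\bar u(x)=0$ do not affect $z$ and can be added to or removed from $F$ as required. This produces a root, a contradiction. $\square$

**Lemma 7.2** (Deficiency and non-existence). *We have $\mathbb P(N=0)>0$ if and only if $\gamma$ is deficient.*

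*Proof.* Let $(\Xi',z_0)$ have no root, where $\Xi'$ has density $\gamma$, and take $\varepsilon$ from Lemma 6.2. Choose $a_0$ such that $\|\Xi_a-|a|\gamma\|_*\le\varepsilon|a|/2$ for $|a|\ge a_0$ whenever $\Xi$ arises from $\Xi'$ by uniformly small displacements of its points. Next, choose $a_1>(a_0+\|z_0\|_{C(\Gamma)}+1)/\varepsilon$ such that $\pm a_1$ are not heights in $\Xi'$. If $a_1$ is large, then with positive probability
$$\|\Pi_a-\Pi_{\pm a_1}-(|a|-a_1)\gamma\|_*\le\varepsilon|a|/2\quad\text{whenever }\pm a>a_1.$$
Independently, and with positive probability, the part of $\Pi$ in $\{|a|\le a_1\}$ is arbitrarily close to that of $\Xi'$.

On these events, Lemma 6.2 bounds all roots of $(\Pi,Gg)$ by a fixed number smaller than $a_1$, provided $\|Gg-z_0\|_{C(\Gamma)}\le1$. The root conditions are closed. If both approximations are close enough, there is therefore no root, since a limit of roots would be a root of $(\Xi',z_0)$. Hence $\mathbb P(N^\circ(Gg)=0)>0$ for some $g\in\Phi$.

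By Lemma 6.5, there are $k$ and $c>0$ such that, for small $h$,
$$c\le\mathbb Q_h^\circ\big(N_h(f+h^2g)=0,\ N_h(f)\le k\big)\le k\,\mathbb P(N_h(f+h^2g)=0).$$
The total variation distance between the laws of $f+h^2g$ and $f$ tends to zero, because $h^2/\sigma\to0$. Thus $\mathbb P(N=0)\ge c/k$.

Conversely, suppose that $\gamma$ is not deficient, and fix a chart adapted to $\Lambda$. Lemma 6.5 gives $\mathbb Q_h^\circ(N_h(f+h^2\phi\cdot e)=0)\to0$ for every $e\in\mathbb R^m$. By Fubini's theorem and a diagonal argument, we can choose $r_h\le\sigma$ and $\mathcal R_h$ in Proposition 5.2ii) with an additional property. For each solution in $\mathcal R_h$, the parameters without a local solution fill a uniformly vanishing fraction of the ball of radius $r_h/\sigma$ around its parameter $t$.

Take a maximal $r_h/(2\sigma)$-separated subset of $T(\mathcal E)$. The balls of radius $r_h/\sigma$ around its points have bounded total volume. By Lemma 6.3ii), they contain $t$ with probability at least $1-C/\Lambda-o(1)$. Since $\rho$ is bounded, we obtain $\mathbb P(N_h=0)\le C/\Lambda+o(1)$. Let $\Lambda\to\infty$. $\square$

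Combining the two lemmas with Theorem 6.6 gives our second main result.

**Theorem 7.3** (Solvability criterion). *Under Assumption 2.1, the system (1.2) has a local solution with probability tending to one if and only if $\bar u\le0$ on $\Gamma$ and the form $Q$ in (1.3) is positive definite. In all other cases, the probability that it has no local solution converges to a positive number.*

## 8. EXAMPLES

We finally show that the assumptions can be met and that the failure of solvability can be arbitrarily severe.

**Theorem 8.1** (Every probability of solvability occurs). *There is an $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0)$ and $q\in(0,1)$, there is a target $\bar f\in C^2(\bar\Omega)$ with the following properties. The system (1.1) has exactly one solution for $\bar f$, this solution satisfies Assumption 2.1i)–iii), and for every perturbation as in Assumption 2.1iv),*
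$$\mathbb P\big(\text{(1.2) has exactly one solution}\big)\to q,\qquad\mathbb P\big(\text{(1.2) has no solution}\big)\to1-q.$$

*Proof.* Let $r$ be the distance from the center of $\Omega$. Set $\Gamma=\{r=\frac14\}$ and $\bar\chi=\mathbb 1_{\{r>1/4\}}$. Let $V\ge1$ be the radial $C^{1,1}$-solution of $-\Delta V+\bar\chi V=0$ that equals one inside $\Gamma$. For $c\ge0$ and a smooth radial cut-off function $0\le\vartheta\le1$ equal to one near $\Gamma$, solve the radial initial value problem
$$-\Delta y_c+\bar\chi y_c=c\vartheta V,\qquad y_c=0,\quad\partial_ry_c=1\ \text{ on }\Gamma$$
for $\frac18\le r\le\frac38$. Here $\partial_ry_0>0$. We choose the support of $\vartheta$ so thin, depending on $c$, that $y_c$ is close to $y_0$ in $C^1$, and also in $C^2$ where $|r-\frac14|\ge\frac1{16}$.

Using a fixed partition of unity, define $\bar y$ by joining $-1$ for $r\le\frac18$, $y_c$ for $|r-\frac14|\le\frac1{16}$, and $\sin(\pi x^1)\sin(\pi x^2)$ for $r\ge\frac38$. Set
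$$\bar u=-\Delta\bar y+\max(0,\bar y),\qquad\bar f=\bar y+\alpha(-\Delta\bar u+\bar\chi\bar u).$$
Near $\Gamma$, we have $\bar f=\bar y$, so $\bar f\in C^2(\bar\Omega)$. Assumption 2.1i) and ii) hold, and $\bar u=c$ on $\Gamma$. Since $\bar u\ge0$ for $|r-\frac14|\le\frac1{16}$ and for $r\ge\frac38$, there is a constant $C_0$, independent of $c$ and $\alpha$, with $\bar u\ge-C_0|\bar y|$.

Let $(y,u)$ be any solution of (1.1) for $\bar f$, and put $z=y-\bar y$ and $\chi=\mathbb 1_{\{y>0\}}$. Then $u-\bar u=-\Delta z+\theta z$ for a function $0\le\theta\le1$. Testing the difference of the second equations with $z$ gives
$$0=\|z\|_{L^2}^2+\alpha(-\Delta z+\theta z,-\Delta z+\chi z)_{L^2}+\alpha\int_\Omega(\chi-\bar\chi)\bar uz\,dx.$$
The scalar product is at least $-\frac14\|z\|_{L^2}^2$, by the inequality $(v,v')\ge-\frac14\|v-v'\|^2$. Where $\chi\ne\bar\chi$, we have $(\chi-\bar\chi)z=|z|\ge|\bar y|$, so the integral is at least $-C_0\|z\|_{L^2}^2$. Hence $z=0$ if $\alpha<\alpha_0:=1/(C_0+\frac14)$.

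Finally, $G$ and $\gamma$ do not depend on $c$. By (2.1), $D$ increases continuously from $1$ to $\infty$ with $c$. Choose $c$ with $D=1/q$ and apply Theorem 6.6 and Corollary 6.7i). $\square$

**Remark 8.2.**

- i) Our results concern exact solutions. They are compatible with the observation in [5], Remark 7.1ii), that (1.2) can be satisfied up to a residual that vanishes with $h$.
- ii) Theorem 6.6 gives the mean of the limit law. We do not claim that $\mathbb EN_h$ converges.
- iii) Unperturbed targets and nodal lines that meet $\partial\Omega$ are not covered. In particular, we make no prediction for the failure rates in [5], Table 1.
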